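# A Super-Quasi-Polynomial Query Lower Bound for the Minimum Variance Common Base Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

Given two matroids on $m$ elements with integer costs, we seek a common base whose costs have minimum variance. For general matroids accessed through independence oracles, we show that every exact algorithm, even a randomized one, needs $2^{2^{(\log m)^{1/3-o(1)}}}$ queries. This exceeds every quasi-polynomial. When the independence tests are given as Boolean circuits, the problem is NP-hard under quasi-polynomial time reductions. Both results hold when one matroid is a partition matroid with classes of size two and the costs have $m^{o(1)}$ bits.

## 1. Introduction

Katoh [11] studied the following problem. Let $E$ be a set of $m$ elements with integer costs $c_j$, and let $F$ be a family of subsets of $E$, all of size $p$. The *minimum variance problem* is

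$$P:\quad \underset{S\in F}{\text{minimize}}\ \ var(S)=\frac1p\sum_{j\in S}c_j^2-\Big(\frac1p\sum_{j\in S}c_j\Big)^2 . \tag{1}$$

He gave a fully polynomial time approximation scheme for every concisely described $F$ over which linear costs can be minimized in polynomial time. He also showed that $P$ is polynomially solvable when $F$ consists of the bases of one matroid. The complexity of exact solution in general was left open.

We consider the case in which $F$ consists of the *common bases of two matroids*. This class contains two of Katoh's three unresolved examples, bipartite matchings and directed spanning trees. Linear costs can be minimized over it with polynomially many independence queries [6], so his approximation scheme applies.

Call an instance *paired* if its first matroid is a partition matroid that asks for one element from each of $m/2$ disjoint pairs. The second matroid is arbitrary. We prove the following, with logarithms to base 2.

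1. Every bounded-error algorithm for paired instances needs at least
$$2^{2^{\delta(\log m)^{1/3}/(\log\log m)^{2/3}}} \tag{2}$$
independence queries, where $\delta>0$ is an absolute constant (Theorem 7.1). No complexity assumption is used.
2. If the second matroid is given by a circuit that tests independence, SAT reduces to $P$ in quasi-polynomial time (Theorem 7.2). These instances satisfy all the assumptions of [11].
3. The query bound also holds for the product of two positive linear costs, for mean plus standard deviation, and for every smooth function of two linear costs that is strictly concave along a level direction at some noncritical point (Corollary 7.1).

The standard exact method for such objectives is parametric [11, 12]. For $P$ it enumerates the *joint points* (breakpoints) of $\min_{S\in F}\sum_{j\in S}(c_j^2-\lambda c_j)$ as a function of $\lambda$. For shortest paths the worst-case number of joint points is $m^{\Theta(\log m)}$ [3, 7, 14], which yields quasi-polynomial exact algorithms [15]. The lower bound carries over to bipartite matchings; see [9]. To obtain (2) we need far more joint points than this. They must also give exactly equal variance, so that an algorithm cannot discard any of them.

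Pardalos and Vavasis [16] and Matsui [13] proved NP-hardness of related objectives over general polytopes. We use their idea of placing the intended solutions on a parabola by linearizing products. Their polytopes, however, are not common base polytopes.

Doron-Arad, Kulik and Shachnai [4] proved oracle lower bounds for a matroid with an additional linear constraint, by hiding one base in a paving matroid. This device goes back at least to [10]. We use it in our last step, together with the idea from [4] of replacing the oracle by a formula. It cannot suffice by itself, since $P$ is easy for one matroid.

Our recursion uses shifted copies of a smaller instance, as in [3, 14]. Its building blocks are elementary split matroids [2] derived from error-correcting codes; compare the matroids built from nearly disjoint sets in [1]. The main step is Lemma 5.1. It lets many copies of an instance share the elements that tell them their shift. As a result, the number of optimal configurations can be squared at a small cost in size.

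Section 2 expresses $P$ as an orientation problem. Section 3 prepares the codes and matroids. Section 4 outlines the construction, Section 5 proves the sharing lemma, and Section 6 describes the instances. Section 7 derives the lower bounds.

## 2. Relationship between $P$ and Orientation Problems

A *network* consists of nodes, *edges* with two distinct end nodes, and *ports* with one end node. Parallel edges are allowed. Edges and ports are called *links*, and the size $|\mathcal N|$ of a network $\mathcal N$ is its number of links. Each node $v$ carries a matroid $M_v$ on its incident links.

An *orientation* points each edge at one of its ends, and points each port either inward (at its node) or outward. It is *feasible* if, for every $v$, the links pointing at $v$ form a base of $M_v$. A node is *plain* if its bases are all the sets containing exactly half of its links.

Each link has a fixed forward direction, which is outward for ports. We write $x_e=1$ if the orientation $x$ points $e$ forward, and $x_e=0$ otherwise. *Attaching* a port to a new node turns it into an edge whose forward direction points at that node.

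A *linear function* is an expression $C(x)=C_0+\sum_e C_ex_e$ with integer coefficients. We put $\|C\|=|C_0|+\sum_e|C_e|$.

**Lemma 2.1** Let a network have $n$ edges and no ports, and let $A,B$ be linear functions with $\|A\|,\|B\|\le W$, where $W\ge 2$ is an integer. There are a paired instance of $P$ with $m=O(n\log(nW))$ elements and costs of $O(\log(nW))$ bits, a rational $K$, and a bijection $x\mapsto S(x)$ from feasible orientations to common bases, such that

$$var(S(x))=K+4\big(A(x)-B(x)^2\big). \tag{3}$$

The second matroid is the direct sum of the $M_v$ and of two-element uniform matroids. The ground set, the pairs, the costs and $K$ depend only on the underlying graph and on $A,B,W$, and are computable in polynomial time.

**Proof.** Absorbing the constant terms into one edge, write $A(x)=\sum_e a(e,x_e)$ and $B(x)=\sum_e b(e,x_e)$, with $|a|,|b|\le W$. Let $s$ be the least positive integer with $s\ge 7+3\log((2s+1)nW)$, and put $p=(2s+1)n$.

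Replace each edge by a path of $2s+1$ edges through new plain nodes. In a feasible orientation each path is directed consistently. Let $E$ be the set of incident edge–node pairs. The first matroid chooses one end of every edge, and the second is the direct sum of the node matroids. Common bases are then exactly the feasible orientations, and have size $p$.

Each direction of an original edge selects its own $2s+1$ elements. If its coefficients are $a$ and $b$, put

$$U=4p^2W^2+2pa-2p^2b^2 .$$

Then $0\le U\le 6p^2W^2$. By the choice of $s$, the base-4 expansion of $U$ gives integers with $U=u_1^2+\dots+u_s^2$. Give the selected elements the costs $2pb,u_1,-u_1,\dots,u_s,-u_s$. Their sum is $2pb$, and their sum of squares is $4pa+8p^2W^2$. Hence (1) gives (3) with $K=8npW^2$. □

It therefore suffices to construct networks on which $A-B^2$ is hard to minimize.

## 3. Basic Properties of Codes and Decoders

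Fix a sufficiently large integer $J$, and put

$$T=2^J,\qquad N=32T^2,\qquad L=\lceil 10^4\ln J\rceil,\qquad \ell=JL . \tag{4}$$

We need words $f_\omega\in\{0,1\}^N$, for $\omega\in\{0,1\}^T$, with three properties.

(F1) Each $f_\omega$ has exactly $N/2$ ones.

(F2) Any two of the words differ in at least $N/4$ places.

(F3) In polynomial time one can compute $f_\omega$, and recover $\omega$ from any word that differs from $f_\omega$ in fewer than $N/8$ places.

To obtain them, regard $\omega$ as the coefficients of a polynomial of degree less than $T$ over the field with $4T$ elements. Evaluate it at every field element, and replace each value by its Hadamard codeword of length $4T$. This concatenated code has length $16T^2$ and designed distance at least $6T^2$. It can be decoded in polynomial time from fewer than half that many errors [5]. Appending the complement of each word gives (F1) and (F2), and decoding both halves gives (F3).

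Shorter strings $\omega$ are padded with zeros. A *block* is an ordered list of $N$ links. It *shows* $\omega$ if their orientations spell $f_\omega$.

Next, let the links at a node $v$ be divided into inputs $I$ and outputs $O\neq\emptyset$. We identify an orientation of $I$ or $O$ with its set of links pointing at $v$.

**Lemma 3.1** Let $(\alpha_i,\beta_i)$ be a nonempty finite list with $\alpha_i\subseteq I$, $\beta_i\subseteq O$, $|\alpha_i|=a$ and $|\beta_i|=b$. Suppose that

$$|\alpha_i\,\triangle\,\alpha_j|\ge 2|O|\qquad(i\ne j). \tag{5}$$

Put $H_i=\alpha_i\cup(O\setminus\beta_i)$.

(i) The sets $X\subseteq I\cup O$ with $|X|\le a+b$ and $|X\cap H_i|\le a$ for all $i$ are the independent sets of a matroid.

(ii) The set $\alpha_i\cup\beta_i$ is a base, and is the only base whose intersection with $I$ is $\alpha_i$.

(iii) If $|X|\le a+b$ and $|X\cap H_i|>a$, then $|(X\cap I)\triangle\alpha_i|<|O|$.

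**Proof.** Part (i) is a case of [2, Theorem 6]; we include the short argument. By (5), $|\alpha_i\cap\alpha_j|\le a-|O|$, and so $|H_i\cap H_j|\le a-b$. A set meeting both $H_i$ and $H_j$ in $a$ elements therefore has at least $a+b$ elements.

Let $X,X'$ be independent with $|X|<|X'|$. Then $|X\cap H_i|=a$ for at most one $i$. If there is no such $i$, any element of $X'\setminus X$ can be added to $X$. Otherwise $|X'\setminus H_i|>|X\setminus H_i|$, and an element of $X'\setminus(X\cup H_i)$ can be added. This proves (i).

The set $\alpha_i\cup\beta_i$ meets $H_i$ in $a$ elements, and any other $H_j$ in at most $a-|O|+b\le a$ elements. Thus it is a base. A base with input part $\alpha_i$ must avoid $O\setminus\beta_i$, which proves (ii).

In (iii), $|\alpha_i\setminus X|<|O|-b$ and $|X\setminus H_i|<b$. Adding these inequalities gives the claim. □

We call such a node a *decoder* with the *rules* $\alpha_i\mapsto\beta_i$. Different rules may have the same output. We assume nothing about its behavior on other inputs.

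## 4. The Outline of the Construction

Let $0\le j\le J$ and $\Omega=\{0,1\}^{2^j}$. A *counter of order $j$* consists of:

- a network $\mathcal C$ whose $q\ge N$ ports are divided into blocks;
- linear functions $A$ and $B=\sum_{e\in Z}b_ex_e$, where $Z$ is a set of edges and all $b_e>0$;
- distinct integers $\theta_\omega$, for $\omega\in\Omega$, with $\theta_{0\cdots0}=0$.

It must satisfy the following conditions.

(C1) Every feasible $x$ satisfies $A(x)\ge B(x)^2$.

(C2) If equality holds, then for some $\omega$ we have $B(x)=\theta_\omega$ and every port block shows $\omega$. We then call $x$ *tight for $\omega$*.

(C3) For every $\omega\in\Omega$, some feasible $x$ is tight for $\omega$.

Note that $0\le B(x)\le\|B\|$ for every orientation, feasible or not.

**Lemma 4.1** There is a counter of order 0 with size $3N$, $|Z|=q=N$ and $\|A\|,\|B\|\le N^2$.

**Proof.** Join each of $N$ plain nodes to a decoder by two parallel edges. Each pair must form a directed 2-cycle. Record its direction by the variable $y_i$ of one of its edges. The outputs of the decoder are one block of ports. This block shows the string $0$ if all $y_i=0$, and the string $1$ if all $y_i=1$. The two inputs differ on $2N$ links, so (5) holds.

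Put $B=\sum_i y_i$ and $A=NB$. Then $A-B^2=B(N-B)$, and we may take $\theta_0=0$ and $\theta_1=N$. □

To pass from order $j$ to order $j+1$ we use the identity

$$(\Lambda B_1+B_2)^2=\Lambda^2B_1^2+2\Lambda B_1B_2+B_2^2$$

with $\Lambda$ large. One group of copies of $\mathcal C$ chooses $\omega$. A second group chooses another string, while paying a linear cost that represents the product $\theta_\omega B_2$.

The second group must be told $\omega$. If this is done separately for each copy, the ratio $|Z|/q$ is at least squared at every step, and the final size is exponential in $T$. We shall instead tell all the copies together, using only $O(L^2q)$ ports per copy.

Fix a counter $\mathcal C$. Introduce an extra *blank* state $\bot$, and put $\theta_\bot=\|B\|+1$. A *$k$-array* is a network $\mathcal S$ with $\gamma>0$ *control ports* and $kq$ *signal ports*, together with the following data.

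- There are $k$ disjoint sets of links, each identified with the links of $\mathcal C$. Edges of $\mathcal C$ correspond to edges, and ports of $\mathcal C$ to signal ports. An orientation $x$ of $\mathcal S$ thus gives orientations $x^1,\dots,x^k$ of $\mathcal C$.
- For each state $\omega\in\Omega\cup\{\bot\}$ there are an integer $\tau_\omega$, labels $\omega(1),\dots,\omega(k)\in\{\omega,\bot\}$, and an orientation $\sigma_\omega$ of the control ports with exactly half of them inward.
- There is a linear function $G$.

We require the following.

(S1) For every state $\omega$, each feasible $x$ with controls $\sigma_\omega$ satisfies

$$G(x)\ \ge\ \tau_\omega+\sum_{i=1}^k\theta_{\omega(i)}B(x^i). \tag{6}$$

(S2) For every state $\omega$, the tuples $(x^1,\dots,x^k)$ arising from equality in (S1) are exactly all $k$-tuples of feasible orientations of $\mathcal C$.

(S3) For $\omega\in\Omega$, neither $\tau_\omega$ nor the number of nonblank labels depends on $\omega$. We denote them by $\tau$ and $k^+$.

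Put

$$\rho=\frac{\gamma}{kq},\qquad Y=\|G\|+k\theta_\bot\|B\| .$$

Since equality is attained in (6), we have $|\tau_\omega|\le Y$ for every state.

**Lemma 4.2** Let $D$ be the number of binary digits of $\theta_\bot$. There is a 1-array with $k^+=1$, $\rho=2D|Z|/q$, size at most $6D|\mathcal C|$, and $Y\le3\theta_\bot^2$.

**Proof.** Replace each $e\in Z$ by a chain of edges $e^0,\dots,e^D$. Here $e^{d-1}$ ends at a new plain node $w_d$, and $e^d$ starts at a new plain node $w'_d$. Join $w_d$ to $w'_d$ by two parallel edges, forward towards $w'_d$. Give each of these two nodes one control port.

Write $\theta_\omega=\sum_{d=1}^D2^{d-1}\xi_d$ with $\xi_d\in\{0,1\}$. In $\sigma_\omega$, the port at $w_d$ is inward exactly when $\xi_d=1$, and the port at $w'_d$ is inward exactly when $\xi_d=0$.

The conditions at the two nodes say that $x_{e^d}=x_{e^{d-1}}$, and that exactly $x_{e^{d-1}}+\xi_d$ of the two parallel edges are forward. Identify $e$ with $e^0$. The feasible orientations with controls $\sigma_\omega$ then project onto exactly the feasible orientations of $\mathcal C$.

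In $G$, give the second parallel edge the coefficient $2^{d-1}b_e$. All other coefficients are zero. For a given value of $x_e$, the least possible contribution of this edge is $2^{d-1}b_e\xi_dx_e$, and these minima can be attained simultaneously. This proves (S1)–(S3) with $\omega(1)=\omega$ and $\tau_\omega=0$.

We added $5D|Z|$ links, and $\|G\|\le2\theta_\bot\|B\|$. The bounds follow. □

## 5. Sharing the Control Ports

The idea is to route one signal through $L$ copies of an array, while paying for control ports only at its two ends. The signals are thresholds of a sum of $L$ code bits. Since the sum is concentrated, few thresholds are needed. A potential function will show that the signals do not disturb one another.

**Lemma 5.1** Put $\kappa=LN^{L-1}$. From a $k$-array $\mathcal S$ one can construct a $\kappa k$-array $\mathcal S'$ with

$$\rho'\le\frac\rho4+5L^2,\qquad (k^+)'\ge\Big(1-\frac2{J^2}\Big)\kappa k^+,\qquad |\mathcal S'|\le N^{2L}|\mathcal S|,\qquad Y'\le|\mathcal S'|^3\,Y . \tag{7}$$

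**Proof.** Let $R$ be the set of integers $r$ with $|r-(L-1)/2|\le L/100$. Then $|R|\le3L/100$, and all members of $R$ are positive. Put $u=\lceil4\gamma/N\rceil$.

*Cells.* A *cell* is a pair $v=(i,(z_t)_{t\ne i})$, where $1\le i\le L$, the index $t$ ranges over the rest of $\{1,\dots,L\}$, and $z_t\in\{1,\dots,N\}$. There are $\kappa$ cells. Each $z\in\{1,\dots,N\}^L$ determines cells $v_1(z),\dots,v_L(z)$ by omitting one coordinate.

For a state $\omega\in\Omega$ let $\varphi=f_\omega$, and for the blank state let $\varphi$ be the zero word. Define

$$g(z)=\sum_{t=1}^L\varphi(z_t),\qquad h(v)=\sum_{t\ne i}\varphi(z_t),\qquad \pi(v)=\sum_{t\ne i}(t-i)\varphi(z_t).$$

Then $|\pi(v)|\le L^2$. The term omitted from $\pi$ would have coefficient zero, so

$$\pi(v_i(z))-\pi(v_{i+1}(z))=g(z). \tag{8}$$

Put $\omega[v]=\omega$ if $h(v)\in R$, and $\omega[v]=\bot$ otherwise. These quantities depend on the state. The network we now build does not.

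Give each cell $v$ a copy of $\mathcal S$, and attach the control ports of this copy to a new node $d_v$.

*Lines.* For each $z$ and each $r\in R$, add $u$ *lines*. A line is a path of new edges through $d_{v_1(z)},\dots,d_{v_L(z)}$, with a control port at each end. It runs *up* if it is directed in this order, entering at the first port and leaving at the last. It runs *down* if it is directed in the reverse order. Up is the forward direction of its edges.

In state $\omega$, the *prescribed* direction of the line is up if $g(z)>r$, and down otherwise. The setting $\sigma'_\omega$ orients its two ports accordingly.

*Decoders.* The inputs of $d_v$ are the two links at $d_v$ of each line through it. Its outputs are the $\gamma$ former control ports. Write $i$ for the coordinate omitted by $v$. The rules are as follows.

- For $\omega\in\Omega$ and $h\in R$: if the lines with indices $(z_i,r)$ run up exactly when $h+f_\omega(z_i)>r$, the output is $\sigma_\omega$.
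- If all lines run up, or all run down, the output is $\sigma_\bot$.

In every rule, half of the inputs and half of the outputs point at $d_v$.

To check (5), consider the lines with $r=h$ in the rule $(\omega,h)$. They spell $u$ copies of $f_\omega$. In any other rule these lines either spell a different codeword or all have the same direction. By (F1) and (F2), at least $uN/4$ of them differ, which gives at least $uN/2\ge2\gamma$ differing links. The two constant rules differ on all inputs. Thus Lemma 3.1 applies.

Since $g(z)=h(v)+\varphi(z_i)$, the prescribed directions force the output $\sigma_{\omega[v]}$. In particular, when $h(v)\notin R$, all lines through $d_v$ have the same prescribed direction.

*Relays.* Attach each signal port of each copy to its own new plain node $w$. Join $w$ to a new plain node $w'$ by edges $e_s$, for $-L^2\le s\le L^2$, forward towards $w'$. Put a new signal port at $w'$, and put $2L^2$ control ports at each of $w$ and $w'$.

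For a relay in cell $v$, the setting $\sigma'_\omega$ points the first $L^2+\pi(v)$ control ports at $w$ inward, and the first $L^2-\pi(v)$ at $w'$ inward. The others are outward. The prescribed direction of $e_s$ is forward if $s<\pi(v)$, and backward if $s>\pi(v)$. No direction is prescribed for $e_{\pi(v)}$.

With these directions, each of $w$ and $w'$ has $2L^2$ links pointing at it and needs exactly one more. The conditions at $w$ and $w'$ therefore say precisely that the old signal port, the edge $e_{\pi(v)}$ and the new signal port have the same value.

This completes the network. Exactly half of its control ports are inward in each $\sigma'_\omega$. The $\kappa k$ orientations of $\mathcal C$ are read from the copies of $\mathcal S$, with the new signal ports replacing the old ones. The labels in cell $v$ are those of the state $\omega[v]$.

*The penalty.* Fix a state $\omega$, and consider feasible orientations with controls $\sigma'_\omega$. Call one *regular* if all line and relay edges follow their prescribed directions. By the preceding paragraphs, regular orientations correspond bijectively to choices, for each cell $v$, of a feasible orientation of $\mathcal S$ with controls $\sigma_{\omega[v]}$. In particular they exist.

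Let $C$ be the linear function with coefficient $2r+1$ on every edge of a line with threshold $r$, and coefficient $2s$ on every relay edge $e_s$. We claim that the minimizers of $C$ are exactly the regular orientations.

Give every node $w'$ height 0. Give all other nodes of cell $v$, including $d_v$ and its nodes $w$, height $2\pi(v)$. Let $\Pi(x)$ be the sum, over all edges, of the height of the node pointed at.

The number of links pointing at a node is the rank of its matroid. The controls are fixed, and the signal ports are at height 0. Hence $\Pi$ is constant on the orientations under consideration.

We now minimize $C+\Pi$ one edge at a time.

- An edge that is neither a line edge nor an edge $e_s$ has ends of equal height and coefficient zero. Its direction does not matter.
- Turning a line edge from down to up changes $C+\Pi$ by $2r+1-2g(z)$, by (8). The prescribed direction is strictly cheaper.
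- Turning $e_s$ from backward to forward changes $C+\Pi$ by $2s-2\pi(v)$. The prescribed direction is strictly cheaper, and there is a tie when $s=\pi(v)$.

Since regular orientations exist, the claim follows. Denote the minimum of $C$ by $C_\omega$.

By counting ranks, the number $q^+$ of outward signal ports is the same in all feasible orientations of $\mathcal S$ that have half of the controls inward. By (S2), (C3) and (F1), it equals $kq/2$. Therefore

$$C_\omega=u(L-1)\sum_{z}\ \sum_{r\in R,\ r<g(z)}(2r+1)+\sum_v\Big(kq\sum_{s=-L^2}^{\pi(v)-1}2s+2\pi(v)q^+\Big). \tag{9}$$

By (F1), any two codewords differ by a permutation of $\{1,\dots,N\}$. Such a permutation only rearranges the terms of (9). So $C_\omega$ is the same for all $\omega\in\Omega$.

*The array conditions.* Let $G_v$ be the function $G$ on the copy in cell $v$. Put

$$\Gamma=2\kappa Y+1,\qquad G'=\Gamma C+\sum_vG_v,\qquad \tau'_\omega=\Gamma C_\omega+\sum_v\tau_{\omega[v]} .$$

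Let $\Delta_v$ be the left side minus the right side of (6) for the copy in cell $v$ and the state $\omega[v]$. On every orientation, $|\Delta_v|\le2Y$. The corresponding difference for $\mathcal S'$ is

$$\Gamma\,(C(x)-C_\omega)+\sum_v\Delta_v .$$

If $x$ is not regular, this is at least $\Gamma-2\kappa Y>0$. If $x$ is regular, every $\Delta_v$ is nonnegative, and the copies can be oriented independently. This proves (S1) and (S2).

For $\omega\in\Omega$ and a uniformly random cell $v$, (F1) shows that $h(v)$ is binomial with parameters $L-1$ and $1/2$. The number of nonblank cells is therefore independent of $\omega$. Together with (9), this proves (S3). By Hoeffding's inequality [8], the fraction of blank cells is at most $2e^{-L/5000}\le2/J^2$.

*The remaining bounds.* The number of control ports on lines is

$$2N^L|R|u\le\tfrac{6}{100}\,\kappa(4\gamma+N)\le\kappa(\gamma/4+q).$$

The relays have $4L^2\kappa kq$ control ports. This gives the bound on $\rho'$.

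A line has $L+1$ links, and a relay adds $6L^2+2$ links. Hence $|\mathcal S'|\le7L^2\kappa|\mathcal S|\le N^{2L}|\mathcal S|$.

Finally, $\|C\|\le2L^2|\mathcal S'|$ and $7L^2\le\kappa\le|\mathcal S'|$. Thus

$$Y'\le\Gamma\|C\|+\kappa Y\le7L^2\kappa|\mathcal S'|\,Y\le|\mathcal S'|^3\,Y. \qquad\square$$

## 6. The Description of the Hard Instances

**Procedure DOUBLE**

*Input:* A counter $\mathcal C$ of order $j<J$ with $2D|Z|/q\le4^\ell$.

*Output:* A counter $\mathcal C'$ of order $j+1$.

*Step 1.* Apply Lemma 4.2, and then apply Lemma 5.1 a total of $\ell$ times. By (4) and (7), the resulting $k$-array $\mathcal S$ satisfies

$$\rho\le1+\tfrac{20}{3}L^2\le7L^2,\qquad k^+\ge(1-2\ell/J^2)\,k\ge k/2 . \tag{10}$$

Also $k=\kappa^\ell$ is divisible by 16.

*Step 2.* Take $\mu=(56L^2+1)k$ further copies of $\mathcal C$, called the *first group*. Attach the ports of $56L^2k$ of them to a decoder as its inputs. Attach the controls of $\mathcal S$ as its outputs. For each $\omega\in\Omega$, the rule is that the output is $\sigma_\omega$ when all input blocks show $\omega$.

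*Step 3.* Attach the ports of the other $k$ copies in the first group, and the signal ports of $\mathcal S$, to a second decoder as its inputs. Its outputs are $q'=kq/16$ new ports, divided into blocks.

There is one rule for each $(\omega,\psi)\in\Omega^2$. In its input, all blocks from the first group show $\omega$. The signal blocks of the $i$-th copy in $\mathcal S$ show $\psi$ if $\omega(i)\ne\bot$, and show $0\cdots0$ otherwise. In its output, all blocks show the concatenation $\omega\psi$.

*Step 4.* Write $y^1,\dots,y^\mu$ for the orientations of the first group, and $x$ for that of $\mathcal S$. Put

$$A_1=\mu\sum_{i=1}^\mu A(y^i),\quad B_1=\sum_{i=1}^\mu B(y^i),\quad A_2=k^+\sum_{i=1}^kA(x^i),\quad B_2=\sum_{i=1}^kB(x^i),$$

$$\Lambda=1+4\mu Y+2\|B_1\|\|B_2\|+\|A_2\|+\|B_2\|^2 .$$

Output the network together with

$$A'=\Lambda^2A_1+2\Lambda\mu(G-\tau)+A_2,\qquad B'=\Lambda B_1+B_2,\qquad \theta'_{\omega\psi}=\Lambda\mu\theta_\omega+k^+\theta_\psi . \tag{11}$$

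**Lemma 6.1** Procedure DOUBLE outputs a counter of order $j+1$, and $|Z'|/q'\le928L^2|Z|/q$.

**Proof.** In both decoders, every rule points half of the inputs and half of the outputs at the node. The inputs of two rules in Step 2 differ on at least $14L^2kq\ge2\gamma$ links. In Step 3 they differ on at least $kq/4$ links if the strings $\omega$ differ, and otherwise on at least $k^+q/4$ links. Both numbers are at least $2q'$. So Lemma 3.1 applies.

By (11), $A'-(B')^2=\Lambda^2Q_1+\Lambda Q_2+Q_3$, where

$$Q_1=A_1-B_1^2,\qquad Q_2=2\mu(G-\tau)-2B_1B_2,\qquad Q_3=A_2-B_2^2 .$$

These are integers, and $|Q_2|+|Q_3|<\Lambda$. Hence $A'-(B')^2$ has the sign of the first nonzero $Q_i$. Consider a feasible orientation.

By (C1) and the Cauchy–Schwarz inequality, $Q_1\ge0$. Equality holds exactly when all $y^i$ are tight and have the same value of $B$. Since the $\theta_\omega$ are distinct, they are then tight for the same $\omega$.

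Suppose $Q_1=0$. Then $B_1=\mu\theta_\omega$, and the first decoder forces the controls $\sigma_\omega$. By (6),

$$Q_2=2\mu(G-\tau-\theta_\omega B_2)\ \ge\ 2\mu\sum_{i:\,\omega(i)=\bot}(\theta_\bot-\theta_\omega)B(x^i)\ \ge\ 0 .$$

Thus $Q_2=0$ exactly when (6) is an equality and $B(x^i)=0$ for every blank copy.

Suppose also that $Q_2=0$. By (S2), all $x^i$ are feasible. By (C1) and Cauchy–Schwarz,

$$Q_3\ \ge\ k^+\sum_{i:\,\omega(i)\ne\bot}B(x^i)^2-\Big(\sum_{i:\,\omega(i)\ne\bot}B(x^i)\Big)^2\ \ge\ 0 .$$

Here $Q_3=0$ exactly when the nonblank copies are tight for a common $\psi$ and the blank copies are tight for $0\cdots0$. In that case $B'=\theta'_{\omega\psi}$, and the second decoder forces all port blocks to show $\omega\psi$. This proves (C1) and (C2).

Conversely, given $\omega$ and $\psi$, such tight orientations of the copies exist by (C3). By (S2), those inside $\mathcal S$ extend to a feasible orientation with controls $\sigma_\omega$ and equality in (6). Both decoders are then satisfied by their rules. This proves (C3) for $\mathcal C'$.

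The numbers $\theta'_{\omega\psi}$ are distinct because $0\le k^+\theta_\psi<\Lambda$, and $\theta'_{0\cdots0}=0$. The function $B'$ has the required form, with $|Z'|=(\mu+k)|Z|\le58L^2k|Z|$. □

**Lemma 6.2** There is a counter of order $J$ and size $2^{O(J^3\log^2J)}$ for which $\|A\|$ and $\|B\|$ have $2^{O(J)}$ bits.

**Proof.** Start from Lemma 4.1 and iterate DOUBLE. At order $j$, let $n_j$ be the size and let $W_j=\max(\|A\|,\|B\|)$. We show by induction that

$$n_j\le N^{3L\ell(j+1)},\qquad |Z|/q\le(928L^2)^j,\qquad \log W_j\le11^jJ^5 . \tag{12}$$

These bounds hold for $j=0$. Assume them for some $j<J$. For large $J$ we have $D\le12^J$, so

$$2D|Z|/q\le(24\cdot928L^2)^J\le4^{LJ}.$$

Thus DOUBLE applies, and Lemma 6.1 gives the second bound for $j+1$.

By Lemma 4.2 and (7), $|\mathcal S|\le6DN^{2L\ell}n_j$. Since $kn_j\le|\mathcal S|$, we obtain

$$n_{j+1}=\mu n_j+|\mathcal S|+q'\le59L^2|\mathcal S|\le N^{3L\ell}n_j .$$

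This gives the first bound.

For the third, put $V=W_jn_{j+1}^{\ell}$. Since $\mu,k\le n_{j+1}$, the norms of $A_1,B_1,A_2,B_2$ are at most $V$. By Lemma 4.2 and (7), $Y\le12V^3$. Hence $\Lambda\le V^4$ and $W_{j+1}\le V^{10}$. Finally,

$$10\ell\log n_{j+1}=O(J^4L^3)\le J^5,$$

so $\log W_{j+1}\le10\log W_j+J^5$. This completes the induction. The lemma follows from (4) and (12). □

The graph and all coefficients are given by the explicit formulas above. They can therefore be computed in time $2^{O(J^3\log^2J)}$. The rules of the decoders are specified by their descriptions and are never listed.

We now add a last node. Let $\Psi\subseteq\{0,1\}^T$. Attach all ports of the counter in Lemma 6.2 to a *final decoder*. Its outputs are two parallel edges to a new plain node. These form a directed 2-cycle, whose direction is recorded by a variable $y\in\{0,1\}$.

When all input blocks show $\omega$, the rule sets $y=1$ if $\omega\in\Psi$, and $y=0$ otherwise. Condition (5) holds because $q/4\ge4$.

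Apply Lemma 2.1 to this network with the functions $4A-y$ and $2B$. Call the resulting instance $P_\Psi$.

**Lemma 6.3** The instance $P_\Psi$ is paired, has $2^{O(J^3\log^2J)}$ elements, and has costs of $2^{O(J)}$ bits. Only the final decoder depends on $\Psi$. The minimum variance is $K$ if $\Psi=\emptyset$, and $K-4$ otherwise.

**Proof.** The first two statements follow from Lemmas 2.1 and 6.2. By (3), the variance is $K+16(A-B^2)-4y$. If the counter is not tight, this is at least $K+12$. If it is tight for $\omega$, the variance is $K-4$ when $\omega\in\Psi$, and $K$ otherwise. By (C3), every $\omega$ occurs. □

The instance has at least $\kappa^\ell\ge2^{J^2}$ elements. Its costs therefore have $m^{o(1)}$ bits.

## 7. The Lower Bounds

**Theorem 7.1** There is a constant $\delta>0$ such that the following holds for all sufficiently large $m$. Suppose a randomized algorithm accesses the second matroid only through independence queries, and solves $P$ with probability at least $2/3$ on every paired instance with at most $m$ elements. Then its worst-case number of queries is at least (2). This holds already on a family of instances whose costs have $m^{o(1)}$ bits, and for deciding whether the minimum variance is below a given threshold.

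**Proof.** Choose the largest $J$ for which the size bound of Lemma 6.3 is at most $m$. Then

$$J=\Theta\big((\log m)^{1/3}/(\log\log m)^{2/3}\big).$$

An algorithm for $P$ must distinguish $P_\emptyset$ from each $P_{\{\omega\}}$.

For the final decoder, in the notation of Lemma 3.1, we have $b=1$ and $|H_\omega|=a+1$. Its independent sets are thus all sets of at most $a+1$ elements other than the sets $H_\omega$.

Passing from $P_\emptyset$ to $P_{\{\omega\}}$ changes only the output element of $H_\omega$. A query can therefore receive different answers in these two instances only if its intersection with the inputs of the final decoder is exactly $\alpha_\omega$. Each query has this property for at most one $\omega$.

Run the algorithm on $P_\emptyset$, and suppose that it makes at most $Q$ queries. For some $\omega$, the probability that it makes a query with this property is at most $Q/2^T$. When it makes no such query, its run on $P_{\{\omega\}}$ with the same random choices is identical.

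The probabilities of reporting a variance below $K$ on the two instances must differ by at least $1/3$. Hence $Q\ge2^{2^J}/3$, which gives (2). □

Calls to a polynomial weighted matroid intersection algorithm [6] do not avoid this bound, since each call uses only polynomially many queries. Also, a solution with relative error at most $1/K$ already distinguishes the instances. So, in the oracle model, Katoh's scheme cannot be replaced by one whose running time is quasi-polynomial in the input length and $\log(1/\epsilon)$.

**Theorem 7.2** A Boolean formula of length $n$ can be transformed, deterministically and in time $2^{O((\log n)^3(\log\log n)^2)}$, into a paired instance of $P$, a circuit testing independence in its second matroid, and a number $K$. The minimum variance is less than $K$ if and only if the formula is satisfiable. Consequently, $P$ has no quasi-polynomial time algorithm on such instances unless every problem in NP has one.

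**Proof.** Take $J=\lceil\log n\rceil$, increased to an absolute constant if necessary. Let $\Psi$ consist of the strings in $\{0,1\}^T$ whose initial bits satisfy the formula. By Lemma 6.3, it remains to test independence in $P_\Psi$ in time polynomial in $m$. Such a test can be converted into a circuit in polynomial time.

The second matroid is a direct sum, so we may treat each node separately. Plain nodes and the two-rule decoders of Lemma 4.1 are immediate.

At every other decoder, the inputs are divided into blocks. At $d_v$, a block consists of the $N$ links obtained by varying $z_i$ while fixing $r$, the index of the line among its $u$ copies, and the side of $d_v$. In these blocks we read up as 1.

Apart from the two constant rules at $d_v$, each rule is indexed by a string $\omega$, a pair $(\omega,h)$, or a pair $(\omega,\psi)$. Each string in the index is shown by at least $8|O|/N$ input blocks of that rule:

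- at $d_v$, because $2u\ge8\gamma/N$;
- in Step 2, because $56L^2kq\ge8\gamma$;
- in Step 3, because $kq\ge k^+q\ge8q'$;
- at the final decoder, because $q\ge16$.

Given $X$, first check that $|X|\le a+b$. Regard $X\cap I$ as an orientation of the inputs, decode every block using (F3), and list the strings obtained.

Suppose $X$ violates the constraint of some rule. By Lemma 3.1(iii), $X\cap I$ differs from the input of that rule on fewer than $|O|$ links. For each string in its index, some block showing that string therefore has fewer than $N/8$ errors. So that string is on our list.

It now suffices to check the constant rules and the rules whose strings are on the list, trying every $h\in R$ where relevant. There are polynomially many of them.

Each is computable in polynomial time. Codewords are given by (F3), the numbers $\theta_\omega$ by (11), and control settings and labels by the proofs of Lemmas 4.2 and 5.1. The output of a final rule is found by evaluating the formula. □

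The argument also applies to other objectives of the kind treated by Katoh and Ibaraki [12].

**Corollary 7.1** Let $\Phi$ be twice continuously differentiable near a point $\mathbf u\in\mathbb R^2$ with $\nabla\Phi(\mathbf u)\neq0$. Suppose some $\mathbf t$ satisfies $\nabla\Phi(\mathbf u)\cdot\mathbf t=0$ and $\mathbf t^{\mathsf T}\nabla^2\Phi(\mathbf u)\mathbf t<0$. Then the query bound (2) holds for minimizing $\Phi(\sum_{j\in S}\mathbf c_j)$ over paired instances with costs $\mathbf c_j\in\mathbb Q^2$ of unrestricted bit length.

**Proof.** Scale $\mathbf t$ so that $\mathbf t^{\mathsf T}\nabla^2\Phi(\mathbf u)\mathbf t=-2$, and choose $\mathbf n$ with $\nabla\Phi(\mathbf u)\cdot\mathbf n=1$. Put $A^*=4A-y$ and $B^*=2B$.

In $P_\Psi$, give every element the cost $\mathbf u/p$. Then add terms of order $\eta$ so that the total cost of a common base is $\mathbf u+\eta B^*\mathbf t+\eta^2A^*\mathbf n$. This is possible because $A^*$ and $B^*$ are linear. By Taylor's theorem, the objective equals

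$$\Phi(\mathbf u)+\eta^2\big(A^*-(B^*)^2\big)+o(\eta^2),$$

uniformly over the finitely many orientations. For small $\eta$, and after a sufficiently small rational perturbation of the costs, every minimizer therefore also minimizes $A^*-(B^*)^2$. These choices can be made independently of $\Psi$, so the proof of Theorem 7.1 applies. □

Examples are $\Phi=u_1u_2$ and $\Phi=u_1+\sqrt{u_2}$, at $\mathbf u=(1,1)$. All costs can then be taken positive.

## 8. Conclusion

The minimum variance problem is polynomially solvable over one matroid. We showed that requiring in addition one element from each of a collection of disjoint pairs rules out even quasi-polynomial exact algorithms. This is unconditional for independence oracles. For matroids given by circuits, it holds unless NP has quasi-polynomial time algorithms.

The reduction of Theorem 7.2 takes quasi-polynomial time, so it does not establish NP-completeness under polynomial reductions. We also do not claim that the decoders are representable over any field. The argument therefore gives no lower bound for two linear matroids or for bipartite matchings. Lemma 3.1 is the only place where the node matroids need to be more general than uniform ones.
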